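\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\I}{\mathrm{I}}

\title{A Convexity Proof for Two-Step Quantile Estimation\\ in Realized GARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the asymptotic expansion and normality of the two-step realized GARCH quantile regression estimator of Kim, Oh and Wang. The derivative of the estimated regressor is treated as an additional regressor. The local check loss is then convex in the parameters of both steps jointly, so its limit has to be computed only at fixed points. One conditional first-moment bound removes the nonlinear remainder, the realized volatility error, and the initial value. No mixing condition, empirical process theory, or separate consistency and rate argument for the quantile estimator is needed. The first-step theory is proved as well. The original statement requires two repairs, and an example shows that it is false without either: a sign in the covariance matrix must be reversed, and a bound on the error of the square root of realized volatility, which the original proof uses in a stronger form, must be included among the hypotheses. Several other hypotheses are weakened or removed.
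\end{abstract}

\noindent\textbf{Keywords:} Convexity lemma, generated regressors, quantile regression, quasi-maximum likelihood estimation, realized volatility

\section{Introduction}\label{SEC-1}

In a GARCH-type model for the conditional standard deviation, the conditional quantile of a return is linear in the lagged standard deviation and the lagged innovations. It can therefore be estimated by fitting the volatility first and running a linear quantile regression afterwards. \citet{xiao2009} developed this approach for linear GARCH models, and \citet{zheng2018} and \citet{wang2022} for standard and asymmetric power GARCH models. \citet{kim2021}, hereafter KOW, brought high-frequency data into both steps. Their main result, Theorem 2, is a linear expansion and a central limit theorem for the resulting estimator.

The difficulty in such results is that the loss is not smooth and the estimated regressors depend on the whole sample. KOW prove consistency, the convergence rate, and normality in turn. They use a grid argument, the uniform convergence and consistency theorems of \citet{andrews1992} and \citet{chen2003}, and a stochastic equicontinuity lemma of \citet{chen2007}. The last is applied under a $\beta$-mixing property that is not among their assumptions. When the regressors are observed, convexity offers a much shorter route \citep{pollard1991,hjort1993,knight1998}. For estimated regressors, the closest work we know is \citet{bhattacharya2020}, who treats i.i.d.\ data with bounded covariates. She uses convexity in the regression coefficient and obtains uniformity in the first-step parameter from maximal inequalities with bracketing. See also \citet{kato2009} for convex criteria indexed by a further parameter and \citet{chen2021} for generated regressors.

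In this paper, convexity also supplies the uniformity in the first-step parameter. Specifically, let $u$ and $v$ be the local parameters of the second and first steps. To first order, the fitted quantile is linear in $(u,v)$. The linearized loss is thus the loss of an ordinary quantile regression with more regressors, all of them predictable, and it is convex in $(u,v)$. A conditional mean and variance give its pointwise limit, and the convexity lemma then allows the first-step estimation error to be substituted for $v$. The nonsmooth part of the linearization error involves only observations near the true quantile, and a first moment controls it. This argument is Lemma \ref{Lem-1}, which replaces all three stages of the original proof. The convexity lemma, Knight's identity, and the passage from criteria to minimizers come from the papers cited above. For the first step we follow the classical quasi-likelihood argument, as in \citet{francq2004} and \citet{straumann2006}. No result of KOW is used.

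The theorem of KOW cannot be proved exactly as printed. The cross term of its covariance matrix has the wrong sign. Moreover, its hypotheses bound the error of realized volatility, whereas its proof needs, and takes for granted, a bound on the error of the square root. We assume a weaker version of the latter bound and show that the theorem is false if it is omitted.

Section \ref{SEC-2} recalls the model, and Section \ref{SEC-3} defines the estimators and states the theorems. Section \ref{SEC-4} presents the example behind the two repairs, and Section \ref{SEC-5} concludes. The proofs are in Section \ref{SEC-Proof}.

\section{Dynamic realized quantile regression models}\label{SEC-2}

Let the log price satisfy $dX_t=\mu_t\,dt+\sigma_t\,dB_t$ with respect to a filtration $(\FF_t)$, and let $\lambda\in(0,1)$ be the length of the trading session. For day $i\in\mathbb Z$, the return, integrated volatility, and squared overnight return are
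$$
Y_i=X_i-X_{i-1},\qquad IV_i=\int_{i-\lambda}^i\sigma_t^2\,dt,\qquad OV_i=(X_{i-\lambda}-X_{i-1})^2 .
$$
We use the following relations from the realized GARCH model of KOW:
\begin{equation}\label{model}
\begin{aligned}
&Y_i=h_i\epsilon_i,\qquad IV_i+OV_i=h_i^2+D_i^L,\\
&h_i=\omega_0+\gamma_0h_{i-1}+\alpha_0\sqrt{IV_{i-1}}+\beta_0\sqrt{OV_{i-1}} .
\end{aligned}
\end{equation}
Here $h_i>0$ is $\FF_{i-1}$-measurable, $D_i^L$ is a martingale difference, and $\epsilon_i$ is independent of $\FF_{i-1}$ with distribution function $F_\epsilon$. For $\theta=(\omega,\gamma,\alpha,\beta)^\top$, put
\begin{align*}
h_i(\theta)&=\sum_{j\ge0}\gamma^j\big(\omega+\alpha\sqrt{IV_{i-1-j}}+\beta\sqrt{OV_{i-1-j}}\big),\\
A_i(\theta)&=\big(1,\,h_{i-1}(\theta),\,\sqrt{IV_{i-1}},\,\sqrt{OV_{i-1}}\big)^\top ,
\end{align*}
so that $h_i(\theta)=\theta^\top A_i(\theta)$. Under the stationarity assumed below, iterating \eqref{model} gives $h_i=h_i(\theta_0)$. We write $\partial$ for differentiation in $\theta$ and omit the argument when it is $\theta_0$.

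Fix $\tau\in(0,1)$ and let $q=F_\epsilon^{-1}(\tau)$. The conditional $\tau$-quantile of $Y_i$ is
$$
qh_i=\theta_{\tau0}^\top A_i,\qquad\text{where }\theta_{\tau0}=q\theta_0 .
$$
The real-realized version of the model replaces $\sqrt{IV_{i-1}}$ in $A_i$ by the realized quantile $RQ_{\tau,i-1}=c_\tau\sqrt{IV_{i-1}}$, where $c_\tau\neq0$ is a constant. Its coefficient vector is $q(\omega_0,\gamma_0,\alpha_0/c_\tau,\beta_0)^\top$.

\section{Estimation procedure}\label{SEC-3}

\subsection{The realized GARCH quantile regression estimator}

We observe $n$ days with $m=m_n$ intraday returns each. Let $RV_i$ be the realized volatility of day $i$, that is, the sum of the squared intraday returns. (The proofs apply to any nonnegative $\FF_i$-measurable estimator of $IV_i$.) Starting from a constant $\hat h_1(\theta)=a_0>0$, set
$$
\hat h_i(\theta)=\omega+\gamma\hat h_{i-1}(\theta)+\alpha\sqrt{RV_{i-1}}+\beta\sqrt{OV_{i-1}} .
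$$
The first-step estimator $\hat\theta$ minimizes
$$
\hat L_n(\theta)=\frac1n\sum_{i=1}^n\hat\ell_i(\theta),\qquad
\hat\ell_i(\theta)=\log\hat h_i^2(\theta)+\frac{RV_i+OV_i}{\hat h_i^2(\theta)},
$$
over the closure $\bar\Theta$ of the parameter space. With $\rho_\tau(s)=s\{\tau-\I(s<0)\}$, the second-step estimator is
$$
\hat\theta_\tau^{RG}\in\arg\min_{b\in\mathbb R^4}\sum_{i=2}^n\rho_\tau(Y_i-b^\top\hat A_i),\qquad
\hat A_i=\big(1,\hat h_{i-1}(\hat\theta),\sqrt{RV_{i-1}},\sqrt{OV_{i-1}}\big)^\top .
$$
Any measurable choice of minimizers is allowed.

\begin{assumption}\label{A1}
~
\begin{enumerate}
\item[(a)] $\theta_0\in\Theta=\{\theta\in(\omega_l,\omega_u)\times(\gamma_l,\gamma_u)\times(\alpha_l,\alpha_u)\times(\beta_l,\beta_u):\gamma+\alpha+\beta<1\}$, where all endpoints are positive constants.
\item[(b)] $(D_i^L,IV_i,OV_i,Y_i)$ is strictly stationary and ergodic.
\item[(c)] $E[Y_i^8]<\infty$.
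\item[(d)] $F_\epsilon$ has a derivative $f\in(0,\infty)$ at $q$.
\item[(e)] $\Gamma_1=E[A_iA_i^\top/h_i]$ is nonsingular.
\end{enumerate}
\end{assumption}

\begin{remark}
Parts (a), (b), and (e) are Assumptions 1(a), 1(f), and 2(d) of KOW. They list $Y_i^2$ in (b), but their limiting covariance involves the joint law with $Y_i$ itself, so we read the condition with $Y_i$. Only the final application of the central limit theorem uses this reading. Their Assumption 2(c) gives $P(Y_1^2>n^{\delta_1})\le\exp(-n^{\delta_2})$, which makes every moment finite and so implies (c). Their Assumption 2(b) implies (d). Their Assumptions 1(b), 1(c), 1(e), and 2(a), and their non-degeneracy condition, need not be imposed.
\end{remark}

\begin{assumption}\label{A2}
$\kappa_n^2:=\sum_{i=1}^n\big(\sqrt{RV_i}-\sqrt{IV_i}\big)^2\overset{p}{\to}0$.
\end{assumption}

\begin{remark}
Assumption \ref{A2} takes the place of the conditions $\sup_iE[(RV_i-IV_i)^2]\le C/m$ and $n/m\to0$ of KOW. Their proof of Theorem 2 uses the bound $\sup_i|\sqrt{RV_i}-\sqrt{IV_i}|=O_p(m^{-1/2})$, which gives $\kappa_n^2=O_p(n/m)$ and hence Assumption \ref{A2}. Their stated conditions imply Assumption \ref{A2} in each of the following cases.
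\begin{enumerate}
\item[(i)] $IV_i$ is bounded away from zero, as in their simulation design. Use $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$.
\item[(ii)] The drift is zero, sampling is equidistant, and the intraday volatility is fixed at the opening. Then $RV_i=IV_i\,\chi^2_m/m$ with independent factors, and the same inequality gives $E\kappa_n^2\le2E[IV_1]\,n/m$.
\item[(iii)] $n^2/m\to0$. Use $(\sqrt a-\sqrt b)^2\le|a-b|$.
\end{enumerate}
In general they imply neither Assumption \ref{A2} nor the theorem; see Section \ref{SEC-4}.
\end{remark}

For the first step, define
$$
\xi_i=\frac{D_i^L}{h_i^4}\,\partial h_i^2,\qquad
B_1=E\left[\frac{(\partial h_i^2)(\partial h_i^2)^\top}{h_i^4}\right],\qquad
B_2=E[\xi_i\xi_i^\top].
$$

\begin{theorem}\label{Thm-1}
Suppose that \eqref{model} and Assumption \ref{A1} hold. Then $B_1$ is positive definite and $B_2$ is finite. If $\kappa_n=O_p(1)$, then
\begin{equation}\label{first}
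\sqrt n(\hat\theta-\theta_0)=\frac{B_1^{-1}}{\sqrt n}\sum_{i=1}^n\xi_i+\kappa_nO_p(1)+o_p(1).
\end{equation}
\end{theorem}

For the second step, define
$$
\psi_i=\tau-\I(Y_i<\theta_{\tau0}^\top A_i),\qquad
\Gamma_2=E\left[\frac{A_i}{h_i}\,\theta_{\tau0}^\top\frac{\partial A_i(\theta)}{\partial\theta^\top}\Big|_{\theta=\theta_0}\right].
$$
The next result is the main theorem.

\begin{theorem}\label{Thm-2}
Suppose that \eqref{model} and Assumptions \ref{A1}--\ref{A2} hold. Then
\begin{equation}\label{second}
\sqrt n(\hat\theta_\tau^{RG}-\theta_{\tau0})=\frac{\Gamma_1^{-1}}{f\sqrt n}\sum_{i=2}^n\psi_iA_i-\Gamma_1^{-1}\Gamma_2\sqrt n(\hat\theta-\theta_0)+o_p(1),
\end{equation}
and $\sqrt n(\hat\theta_\tau^{RG}-\theta_{\tau0})\overset{d}{\to}N(0,\Gamma_1^{-1}M\Gamma_1^{-1})$, where
\begin{equation}\label{M}
\begin{aligned}
M&=\frac{\tau(1-\tau)}{f^2}E[A_iA_i^\top]+\Gamma_2B_1^{-1}B_2B_1^{-1}\Gamma_2^\top-(\Lambda+\Lambda^\top),\\
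\Lambda&=f^{-1}E[\psi_iA_i\xi_i^\top]B_1^{-1}\Gamma_2^\top .
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}
The expansion \eqref{second} is exactly that of KOW. In \eqref{M} they print $+(\Lambda+\Lambda^\top)$. The minus sign is forced by \eqref{first} and \eqref{second}.
\end{remark}

\subsection{The real-realized quantile regression estimator}

Let $\hat\theta_\tau^{RR}$ be defined like $\hat\theta_\tau^{RG}$, with an estimator $\hat{RQ}_{\tau,i-1}$ as the third entry of $\hat A_i$. The same proof yields Theorem 3 of KOW, with the same two repairs.

\begin{theorem}\label{Thm-3}
In addition to the conditions of Theorem \ref{Thm-2}, suppose that $n/m\to0$ and $\max_{1\le i\le n}|\hat{RQ}_{\tau,i}-RQ_{\tau,i}|=O_p(m^{-1/2})$. Then the conclusions of Theorem \ref{Thm-2} hold for $\hat\theta_\tau^{RR}$, with $A_i(\theta)$ and $\theta_{\tau0}$ replaced throughout by their real-realized versions.
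\end{theorem}

\section{An example}\label{SEC-4}

This section justifies the two repairs and plays no part in the proofs of Theorems \ref{Thm-1}--\ref{Thm-3}. Let $J_i$ be i.i.d.\ Bernoulli$(1/2)$ variables, independent of $B$, with $J_i$ revealed at time $i-\lambda$. Put
$$
N_i=(B_i-B_{i-\lambda})/\sqrt\lambda,\qquad U_i=\tanh\{c(B_{i-\lambda}-B_{i-1})\},
$$
where $c>0$ is chosen so that $E[U_i^2]=1/2$. It\^o's formula applied to $E[U_i|\FF_t]$ gives $U_i=\int_{i-1}^{i-\lambda}s_t\,dB_t$ with $0<s_t\le c$. Choose $\Theta$ and $\theta_0\in\Theta$ with $\omega_0$ small, and let $h_i$ be the stationary solution of
$$
h_{i+1}=\omega_0+(\gamma_0+\alpha_0J_i+\beta_0|U_i|)h_i .
$$
It is bounded by $\omega_0/(1-\gamma_0-\alpha_0-\beta_0)$. On day $i$, set $\sigma_t=h_is_t$ overnight and $\sigma_t=h_iJ_i/\sqrt\lambda$ during the session. Sample at $m=n^2$ equal intervals.

In Model I, the drift is zero. In Model II, the drift is zero except in sessions with $J_i=0$, where it is chosen so that
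$$
X_{i-\lambda+\lambda s}-X_{i-\lambda}=s^{1/4}-s,\qquad 0\le s\le1 .
$$
This drift is integrable but unbounded, which the hypotheses of KOW permit.

\begin{proposition}\label{Prop-1}
Both models satisfy Assumption \ref{A1} and the hypotheses of Theorem 2 of KOW.
\begin{enumerate}
\item[(a)] In Model I, Assumption \ref{A2} holds, and $\Lambda+\Lambda^\top\ne0$ for all sufficiently small $\tau$.
\item[(b)] In Model II, $\kappa_n=O_p(1)$, and \eqref{second} fails for every $\tau\ne1/2$.
\end{enumerate}
\end{proposition}

Thus the sign in \eqref{M} matters, and Assumption \ref{A2} can be neither deleted nor relaxed to $\kappa_n=O_p(1)$.

\section{Conclusion}\label{SEC-5}

After the estimated regressor is linearized, the two-step problem is a quantile regression in a larger parameter, and convexity provides the uniformity that the second step needs. Lemma \ref{Lem-1} below uses only ergodicity, second moments, a bound on the linearization error, and a derivative of $F_\epsilon$ at one point. It does not use the GARCH recursion or the form of the first-step estimator, so it applies to other volatility models as well. We have not determined the weakest condition on the price process under which $n/m\to0$ suffices.

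\section{Proofs}\label{SEC-Proof}

Write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $E_{i-1}$ and $P_{i-1}$ for conditioning on $\FF_{i-1}$. Constants $C$ do not depend on $i$, $n$, or $m$. We use four standard facts.
\begin{enumerate}
\item[(F1)] If random convex functions on $\mathbb R^d$ converge in probability at each point to a finite nonrandom function, then they converge in probability uniformly on compact sets \citep{pollard1991}.
\item[(F2)] Let $w_{ni}$ be $\FF_i$-measurable. If $w_{ni}\ge0$ and $\sum_{i\le n}E_{i-1}w_{ni}=o_p(1)$, then $\sum_{i\le n}w_{ni}=o_p(1)$. If $\sum_{i\le n}E_{i-1}w_{ni}^2=o_p(1)$, then $\sum_{i\le n}(w_{ni}-E_{i-1}w_{ni})=o_p(1)$ \citep{lenglart1977}. To see this, stop just before the predictable sum exceeds a small constant and apply Markov's or Chebyshev's inequality.
\item[(F3)] If $g_i$ is a stationary ergodic sequence of continuous random functions on a compact subset of $\mathbb R^d$ and $E\sup|g_1|<\infty$, then $n^{-1}\sum_{i=1}^ng_i\to Eg_1$ uniformly, almost surely \citep{rao1962}.
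\item[(F4)] If $w_i$ are stationary, ergodic, square-integrable martingale difference vectors, then $n^{-1/2}\sum_{i=1}^nw_i\overset{d}{\to}N(0,E[w_1w_1^\top])$ \citep[with the Cram\'er--Wold device]{billingsley1961}.
\end{enumerate}

\subsection{Proof of Theorem \ref{Thm-1}}

Put $x_i=\sqrt{IV_i}$, $z_i=\sqrt{OV_i}$, and $\eta_i=\sqrt{RV_i}-x_i$. Fix $\phi$ with $\max_{\bar\Theta}\gamma<\phi<1$, and define
$$
H_i=1+\sum_{j\ge0}\phi^j(x_{i-j}+z_{i-j}),\qquad
\Delta_i=\phi^iH_0+\sum_{j=1}^i\phi^{i-j}|\eta_j| .
$$
Since $E[Y_i^8]=E[h_i^8]E[\epsilon_i^8]$ and $\alpha_0x_i+\beta_0z_i\le h_{i+1}$, we have $E[H_i^8]<\infty$. Also $H_{i-1}\le H_i/\phi$, $\Delta_{i-1}\le\Delta_i/\phi$, and $\max_{i\le n}\Delta_i\le H_0+C\kappa_n=O_p(1)$. The Cauchy--Schwarz and Minkowski inequalities give
\begin{equation}\label{CS}
\frac1{\sqrt n}\sum_{i=1}^nH_i^4\Delta_i
\le\frac{H_0}{\sqrt n}\sum_{i\ge1}\phi^iH_i^4+\frac{\kappa_n}{1-\phi}\Big(\frac1n\sum_{i=1}^nH_i^8\Big)^{1/2}
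=o_p(1)+\kappa_nO_p(1).
\end{equation}

Let $\|g\|=\sup_{\bar\Theta}(|g|+|\partial g|+|\partial^2g|)$. We have $\|\gamma^j\|\le C\phi^j$ and
\begin{equation}\label{diff}
\hat h_i(\theta)-h_i(\theta)=\gamma^{i-1}\{a_0-h_1(\theta)\}+\alpha\sum_{j=1}^{i-1}\gamma^{i-1-j}\eta_j .
\end{equation}
Therefore
\begin{equation}\label{hbound}
\|h_i(\cdot)\|\le CH_{i-1},\qquad\|\hat h_i(\cdot)-h_i(\cdot)\|\le C\Delta_{i-1}.
\end{equation}
Let $\ell_i(\theta)=\log h_i^2(\theta)+(x_i^2+z_i^2)/h_i^2(\theta)$ and $L_n=n^{-1}\sum_{i=1}^n\ell_i$. Apart from the logarithm, each entry of $\ell_i$, $\partial\ell_i$, and $\partial^2\ell_i$ is a polynomial of degree at most four in $(x_i,z_i,\partial h_i(\theta),\partial^2h_i(\theta))$ whose coefficients are polynomials in $1/h_i(\theta)$. Both $h_i(\theta)$ and $\hat h_i(\theta)$ are at least $\omega_l\wedge a_0$. Hence $\|\ell_i\|\le CH_i^4$, and the mean value theorem gives $\|\hat\ell_i-\ell_i\|\le C(H_i+\Delta_i)^4\Delta_i\le C(1+\Delta_i)^4H_i^4\Delta_i$. By \eqref{CS},
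\begin{equation}\label{Lbound}
\sqrt n\,\|\hat L_n-L_n\|=o_p(1)+\kappa_nO_p(1).
\end{equation}
By (F3), $\hat L_n$ and $\partial^2\hat L_n$ therefore converge uniformly in probability to the continuous functions $E\ell_1(\theta)$ and $E\partial^2\ell_1(\theta)$.

Since $E_{i-1}[x_i^2+z_i^2]=h_i^2$,
$$
E\ell_i(\theta)-E\ell_i(\theta_0)=E\left[\frac{h_i^2}{h_i^2(\theta)}-1-\log\frac{h_i^2}{h_i^2(\theta)}\right]\ge0 .
$$
Equality forces $h_i(\theta)=h_i$ a.s.\ for every $i$. Then $(\theta-\theta_0)^\top A_i=0$ a.s., so $\theta=\theta_0$ by Assumption \ref{A1}(e). As $\bar\Theta$ is compact, $\hat\theta\overset{p}{\to}\theta_0$.

Differentiation gives $\partial\ell_i(\theta_0)=-\xi_i$ and $E\partial^2\ell_i(\theta_0)=B_1$. The $\xi_i$ are martingale differences with $|\xi_i|\le CH_i^3$, so $B_2$ is finite and $\sum_{i=1}^n\xi_i=O_p(\sqrt n)$. If $w^\top B_1w=0$, then $w^\top\partial h_i=0$ a.s.\ for every $i$. Because $A_i=\partial h_i-\gamma_0\partial h_{i-1}$, Assumption \ref{A1}(e) gives $w=0$. Thus $B_1$ is positive definite. Finally, with probability tending to one, $\hat\theta$ is an interior point and
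$$
0=\partial\hat L_n(\hat\theta)=\partial\hat L_n(\theta_0)+\{B_1+o_p(1)\}(\hat\theta-\theta_0).
$$
Together with \eqref{Lbound}, this proves \eqref{first}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{Thm-2}}

In the following lemma, $A_i$ and $\hat A_i$ are general regressors. From the model we retain only $Y_i=h_i\epsilon_i$, $h_i\ge\omega_0$, the independence of $\epsilon_i$ from $\FF_{i-1}$, and Assumption \ref{A1}(d). Sums and maxima run over $2\le i\le n$, and $\psi_i=\tau-\I(\epsilon_i<q)$.

\begin{lemma}\label{Lem-1}
Let $(A_i,W_i,h_i)$ be stationary, ergodic, and $\FF_{i-1}$-measurable, where the vector $A_i$ and the matrix $W_i$ are square integrable. Suppose that $b_0^\top A_i=qh_i$ and that $\Gamma_1=E[A_iA_i^\top/h_i]$ is nonsingular. Put
$$
\zeta_i=n^{-1/2}(1+|A_i|+|W_i|),\qquad\Gamma_W=E[A_ib_0^\top W_i/h_i].
$$
Let $\hat A_i$, $v_n$, and $K_n\ge0$, which may depend on the whole sample, satisfy
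\begin{equation}\label{lin}
|\hat A_i-A_i-n^{-1/2}W_iv_n|\le K_n\delta_i,\qquad|v_n|+K_n=O_p(1),\qquad\sum\zeta_i\delta_i=o_p(1),
\end{equation}
where $\delta_i=\delta_{ni}\ge0$ is $\FF_{i-1}$-measurable. Then any minimizer $\hat b$ of $\sum\rho_\tau(Y_i-b^\top\hat A_i)$ satisfies
$$
\sqrt n(\hat b-b_0)=\Gamma_1^{-1}(f^{-1}S_n-\Gamma_Wv_n)+o_p(1),\qquad S_n=n^{-1/2}\sum\psi_iA_i .
$$
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lem-1}.}
By the ergodic theorem, $\sum\zeta_i^2$ has a finite limit a.s. Hence $\max\zeta_i\to0$ and $\sum\zeta_i^3\to0$ a.s. Replacing $\delta_i$ by $\delta_i+\zeta_i^2$, we may assume that $\delta_i\ge\zeta_i^2$.

Let $e_i=Y_i-b_0^\top A_i=h_i(\epsilon_i-q)$. Since $F_\epsilon$ is differentiable at $q$ and $h_i\ge\omega_0$, we have $E_{i-1}\psi_i=0$ and
\begin{equation}\label{small}
P_{i-1}(|e_i|\le s)\le Cs\qquad\text{for all }s\ge0 .
\end{equation}
As in \citet{knight1998}, write
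$$
R_i(t)=\rho_\tau(e_i-t)-\rho_\tau(e_i)+t\psi_i=\int_0^t\{\I(e_i<s)-\I(e_i<0)\}\,ds .
$$
This function is convex and 1-Lipschitz, and it vanishes for $|t|\le|e_i|$.

\medskip
\noindent\emph{Step 1: the linearized loss.} The function
$$
V_n(u,v)=\sum R_i(t_i),\qquad t_i=n^{-1/2}(u^\top A_i+b_0^\top W_iv),
$$
is convex in $(u,v)$. For fixed $(u,v)$, the variable $t_i$ is $\FF_{i-1}$-measurable and $|t_i|\le C\zeta_i$. So, uniformly in $i$,
$$
E_{i-1}R_i(t_i)=\int_0^{t_i}\{F_\epsilon(q+s/h_i)-F_\epsilon(q)\}\,ds=\{f+o(1)\}\frac{t_i^2}{2h_i},
$$
while \eqref{small} gives $E_{i-1}R_i^2(t_i)\le t_i^2P_{i-1}(|e_i|\le|t_i|)\le C\zeta_i^3$. By (F2) and the ergodic theorem,
$$
V_n(u,v)\overset{p}{\to}\frac f2\,E\big[(u^\top A_i+b_0^\top W_iv)^2/h_i\big].
$$
By (F1), the convergence is uniform on compact sets of $(u,v)$. We may therefore substitute $v=v_n$, and for each fixed $u$,
\begin{equation}\label{quad}
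V_n(u,v_n)-V_n(0,v_n)=\frac f2u^\top\Gamma_1u+fu^\top\Gamma_Wv_n+o_p(1).
\end{equation}

\noindent\emph{Step 2: the linearization error.} Fix $u$. Put $G_i(r,a)=R_i(r+a)-R_i(r)$ and
$$
\hat r_i=b_0^\top(\hat A_i-A_i),\qquad\hat a_i=\frac{u^\top\hat A_i}{\sqrt n},\qquad
r_i=\frac{b_0^\top W_iv_n}{\sqrt n},\qquad a_i=\frac{u^\top A_i}{\sqrt n}.
$$
The left side of \eqref{quad} equals $\sum G_i(r_i,a_i)$. We show that
\begin{equation}\label{replace}
\sum T_i=o_p(1),\qquad\text{where }T_i=|G_i(\hat r_i,\hat a_i)-G_i(r_i,a_i)| .
\end{equation}
Since $R_i$ is 1-Lipschitz, $T_i\le2(|\hat r_i-r_i|\wedge|a_i|)+|\hat a_i-a_i|$. Fix $K$ and consider the event $\{|v_n|+K_n\le K,\ \max\zeta_i\le1\}$. On this event, \eqref{lin} and $n^{-1/2}\le\zeta_i$ give
$$
|r_i|+|a_i|\le C\zeta_i,\qquad|\hat r_i-r_i|\le C\delta_i,\qquad|\hat a_i-a_i|\le C(\zeta_i^2+\zeta_i\delta_i),
$$
with $C$ depending on $K$ and $u$. Also $\zeta_i^2\le\zeta_i\wedge\delta_i$. All four arguments of $R_i$ in $T_i$ are at most $C(\zeta_i\vee\delta_i)$ in absolute value, so $T_i=0$ when $|e_i|$ exceeds this bound. Hence
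$$
T_i\le C\zeta_i\delta_i+C(\zeta_i\wedge\delta_i)\,\I\{|e_i|\le C(\zeta_i\vee\delta_i)\}.
$$
The right side is $\FF_i$-measurable and no longer involves $v_n$ or $\hat A_i$. By \eqref{small} and the identity $(\zeta_i\wedge\delta_i)(\zeta_i\vee\delta_i)=\zeta_i\delta_i$, its conditional mean is at most $C\zeta_i\delta_i$. Its sum is therefore $o_p(1)$ by (F2). Since $K$ is arbitrary, \eqref{replace} follows.

\medskip
\noindent\emph{Step 3: the minimizer.} The vector $\sqrt n(\hat b-b_0)$ minimizes the convex function
$$
Z_n(u)=\sum\{\rho_\tau(e_i-\hat r_i-\hat a_i)-\rho_\tau(e_i-\hat r_i)\}=\sum G_i(\hat r_i,\hat a_i)-\sum\psi_i\hat a_i .
$$
The sequences $\psi_iA_i$ and $\psi_iW_i$ are martingale differences with bounded second moments. Thus $S_n=O_p(1)$ and, by \eqref{lin},
$$
\Big|\sum\psi_i\hat a_i-u^\top S_n\Big|\le|u|\,|v_n|\,\Big|\frac1n\sum\psi_iW_i\Big|+|u|K_n\sum\zeta_i\delta_i=o_p(1).
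$$
Let $u_n=\Gamma_1^{-1}(f^{-1}S_n-\Gamma_Wv_n)=O_p(1)$. By \eqref{quad} and \eqref{replace}, the convex function $Z_n(u)+fu^\top\Gamma_1u_n$ converges in probability to $fu^\top\Gamma_1u/2$ for each $u$. By (F1), uniformly for $w$ in compact sets,
$$
Z_n(u_n+w)-Z_n(u_n)=\frac f2w^\top\Gamma_1w+o_p(1).
$$
For any $c>0$, the left side is thus positive on the whole sphere $|w|=c$ with probability tending to one. By convexity, every minimizer of $Z_n$ then lies within distance $c$ of $u_n$. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{Thm-2}.}
Take $b_0=\theta_{\tau0}$, $W_i=\partial A_i(\theta_0)/\partial\theta^\top$, and $v_n=\sqrt n(\hat\theta-\theta_0)$. Then $\Gamma_W=\Gamma_2$, and $v_n=O_p(1)$ by Theorem \ref{Thm-1}. By \eqref{hbound} and Taylor's formula on the convex set $\bar\Theta$, we have $\zeta_i\le Cn^{-1/2}H_{i-1}$ and
$$
|\hat A_i-A_i-n^{-1/2}W_iv_n|\le C(1+|v_n|^2)\,\delta_i,\qquad\delta_i=\Delta_{i-1}+H_{i-1}/n .
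$$
Here $\delta_i$ is $\FF_{i-1}$-measurable, and $\sum\zeta_i\delta_i=o_p(1)$ by \eqref{CS}, Assumption \ref{A2}, and $E[H_i^2]<\infty$. Lemma \ref{Lem-1} gives \eqref{second}. Substituting \eqref{first},
$$
\sqrt n(\hat\theta_\tau^{RG}-\theta_{\tau0})=\frac{\Gamma_1^{-1}}{\sqrt n}\sum\big(f^{-1}\psi_iA_i-\Gamma_2B_1^{-1}\xi_i\big)+o_p(1).
$$
The summands are stationary, ergodic, square-integrable martingale differences. Since $E_{i-1}\psi_i^2=\tau(1-\tau)$, their covariance matrix is $M$, and (F4) completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{Thm-3}}

The third entry of $A_i$ is multiplied by $c_\tau\neq0$, so $\Gamma_1$ remains nonsingular and $W_i$ is unchanged. In the preceding proof, add $m^{-1/2}$ to $\delta_i$ and $\sqrt m\max_{1\le i\le n}|\hat{RQ}_{\tau,i}-RQ_{\tau,i}|$ to $K_n=C(1+|v_n|^2)$. Since $m^{-1/2}\sum\zeta_i=O_p(\sqrt{n/m})=o_p(1)$, condition \eqref{lin} still holds. Lemma \ref{Lem-1} and (F4) apply as before. \hfill$\blacksquare$

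\subsection{Proof of Proposition \ref{Prop-1}}

The drift integrates to zero over each session. Hence, in both models,
$$
\epsilon_i=U_i+J_iN_i,\quad IV_i=h_i^2J_i,\quad OV_i=h_i^2U_i^2,\quad D_i^L=h_i^2d_i,\quad\text{where }d_i=J_i+U_i^2-1 .
$$
So \eqref{model} holds, $E\epsilon_i=0$, and $E_{i-1}\int_{i-1}^i\sigma_t^2\,dt=h_i^2$. The daily variables are stationary and ergodic, being functions of an i.i.d.\ sequence. The volatility is bounded, and $\epsilon_i$ has a smooth positive density with Gaussian tails. This gives the moment, density, and tail conditions of KOW. The variables $1,h_i,h_iJ_i,h_i|U_i|$ are linearly independent because $h_i,J_i,|U_i|$ are independent and nonconstant, so $\Gamma_1$ is nonsingular.

When $J_i=1$, we have $RV_i=h_i^2\chi_m^2/m$ with independent factors. When $J_i=0$, we have $RV_i=0$ in Model I, and in Model II,
$$
RV_i=\nu_m^2:=m^{-1/2}\sum_{j=1}^m\{j^{1/4}-(j-1)^{1/4}\}^2-m^{-1}.
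$$
The series converges, so $\sqrt n\,\nu_m=m^{1/4}\nu_m\to\nu\in(0,\infty)$. In both models, then, $E[(RV_i-IV_i)^2]\le C/m$, $E_{i-1}RV_i\le E_{i-1}IV_i+C$, and $n/m\to0$. These are the remaining conditions of KOW.

\medskip
(a) In Model I, $|\eta_i|\le|RV_i-IV_i|/\omega_0$, so $E\kappa_n^2\le Cn/m\to0$. Take $\tau$ so small that $q<-1$. Then $\epsilon_i<q$ forces $J_i=1$, and $E[\psi_id_i]=-E[U_i^2\I(\epsilon_i<q)]<0$. Let $g=E[\partial h_i]\ne0$. From $\theta_0^\top A_i=h_i$ and $\xi_i=2d_i\,\partial h_i/h_i$, we obtain $\theta_0^\top\Gamma_2=q\gamma_0g^\top$ and
$$
\theta_0^\top\Lambda\theta_0=2f^{-1}q\gamma_0\,E[\psi_id_i]\;g^\top B_1^{-1}g>0 .
$$

(b) Mark the quantities of Model I with a prime. In Model II, $\eta_i=\eta_i'+\nu_m(1-J_i)$. Thus $\kappa_n=O_p(1)$, and $\sqrt n(\hat\theta-\theta_0)=O_p(1)$ by Theorem \ref{Thm-1}. Let $k_i(\theta)=\alpha\sum_{j\ge0}\gamma^j(1-J_{i-1-j})$. Then $\|k_i(\cdot)\|\le C$, and \eqref{diff} gives
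$$
\sup_{\bar\Theta}|\hat h_i(\theta)-h_i(\theta)-\nu_mk_i(\theta)|\le C\Delta_{i-1}' .
$$
In the proof of Theorem \ref{Thm-2}, append the column $(0,k_{i-1},1-J_{i-1},0)^\top$ to $W_i$ and the entry $\sqrt n\,\nu_m$ to $v_n$. Then \eqref{lin} holds with $\delta_i=\Delta'_{i-1}+H_{i-1}/n$ and $K_n=C(1+|v_n|^2)$. The inner product of the new column with $\theta_{\tau0}$ is $qk_i$. By Lemma \ref{Lem-1}, the correct expansion is \eqref{second} with the additional term
$$
-\nu q\,\Gamma_1^{-1}E[A_ik_i/h_i].
$$
The first entry of the expectation is positive, and $q\ne0$ for $\tau\ne1/2$ by the symmetry of $\epsilon_i$. The additional term is therefore nonzero. \hfill$\blacksquare$

\end{document}
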